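\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\journal{}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\wt}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{Constrained stochastic linear--quadratic control in any state dimension: sharp H\"older exponents and exploration bias of the optimal mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finite-horizon stochastic linear--quadratic control under randomized policies whose conditional mean lies in a closed convex set and whose covariance is $|x|^2\Psi(t)$. Wu, Pan, Li and Wu found the optimal mean for a scalar state and nonnegative controls, assuming Riccati solvability, dynamic programming and comparison. We remove these hypotheses and allow any state dimension, with controlled and possibly degenerate noise. Although the Hessian of the value function can jump, all generalized Hessians give the same minimizer of the Hamiltonian. This minimizer is continuous in the state, is the optimal mean, and yields a strongly well-posed closed loop. For Lipschitz coefficients it is H\"older continuous of every order below $1/2$. It differs from the optimal feedback without exploration by $O(\|\Psi\|_\infty^\alpha)$ for every $\alpha<1/4$, uniformly on bounded sets. An example with constant coefficients and nonnegative controls shows that neither threshold can be raised. For $\gamma$-H\"older coefficients with $\gamma<1/2$, the exact exponents are $2\gamma/(1+2\gamma)$ and $\gamma/(1+2\gamma)$.
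\end{abstract}

\end{frontmatter}

\section{Introduction}

Without constraints, a stochastic linear--quadratic (LQ) problem has a quadratic value function and a linear optimal feedback \citep[Chapter~6]{YZ}. A cone constraint preserves much of this structure when the state is scalar. The value is then quadratic on each half-line, and two Riccati equations produce a piecewise linear feedback \citep{LZL,HZ,WGLL}. With two or more state variables there is a continuum of rays, the state moves between them, and this reduction is lost.

In continuous-time reinforcement learning, actions are replaced by probability distributions \citep{WZZ}. \citet{WPLW} constrain the mean of the distribution and prescribe its covariance as $x^2\Psi(t)$. Their main theorem (Theorem~1 there) gives the value and the optimal mean for a scalar state and nonnegative controls. It assumes a nondegenerate control coefficient in the noise, $C^1$ solvability of the Riccati equations, and dynamic-programming and comparison conditions. They also show that the optimal mean equals the original optimal feedback under a compatibility condition on the cost.

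We study the same problem in any dimension. Because the control enters the noise, the candidate mean depends on the Hessian of the value function, which is discontinuous even in the scalar case. The diffusion may degenerate, so elliptic regularity theory does not apply. Our approach is to estimate only the product of the Hessian with the optimal diffusion vectors. This product determines the feedback, and it is more regular than the Hessian itself.

We obtain four results.
\begin{enumerate}
\item \textbf{Solution in any state dimension.} For any closed convex constraint and bounded measurable coefficients, we identify the optimal mean at every state and prove strong well-posedness of its closed loop. No solvability, dynamic-programming, comparison or nondegeneracy hypothesis is used (Theorem~\ref{thm:main} and Corollary~\ref{cor:scalar}).
\item \textbf{H\"older continuity without ellipticity.} For Lipschitz coefficients, the optimal mean is H\"older continuous of every order below $1/2$, uniformly as exploration vanishes. This includes the original constrained problem (Theorem~\ref{thm:main}).
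\item \textbf{Exploration bias without compatibility.} The optimal mean converges to the original feedback uniformly on bounded sets. For Lipschitz coefficients the convergence has every order below $1/4$ in $\Psi$ (Theorem~\ref{thm:bias}).
\item \textbf{Sharpness.} The thresholds $1/2$ and $1/4$ cannot be raised, even for constant coefficients and nonnegative controls. In the scalar conic case both exponents equal $1$. For rougher coefficients we find the exact exponents (Theorem~\ref{thm:sharp}).
\end{enumerate}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:form} sets up the two control problems. The results are stated in Section~\ref{sec:main} and summarized in Section~\ref{sec:concl}. The longer proofs are in the appendices.

\subsection{Related literature}\label{sec:lit}

Exploration without entropy was introduced for the Merton problem by \citet{DDJZ}. \citet{LWZ} placed a no-shorting constraint on the policy mean, and \citet{WPLW} added quadratic running costs. We take our formulation from these papers. Entropy-regularized problems and their vanishing-exploration limits are studied by \citet{RZ} and \citet{TZZ}.

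For constrained problems without exploration, \citet{MB} obtain a continuous feedback for a scalar state with interval constraints. In several dimensions, \citet{DZ} characterize optimality through primal and dual processes. For linear--convex problems, regular feedbacks have been constructed when the noise is uncontrolled \citep{FSW} and when the costs are smooth \citep{LY}. The theory of degenerate Bellman equations gives second derivatives almost everywhere \citep{Kry}, while the Evans--Krylov theorem needs uniform ellipticity. We know of no earlier continuity theorem for the optimal feedback that allows a vector state, hard constraints and degenerate controlled noise together.

Several of our tools are standard. The $L^2$ stability estimate is the monotonicity argument for forward--backward equations \citep{PW}. Differentiation of the smooth optimality system is used in \citet{BHTY} and \citet{LY}. Our iteration follows Campanato's method, which combines Caccioppoli and Poincar\'e inequalities \citep{Gia}, and it uses the familiar device of counting bad scales by a bounded, almost monotone quantity. The new step is the decay estimate along optimal trajectories in Lemma~\ref{lem:decay}.

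\section{Problem Formulation}\label{sec:form}

\subsection{Notation}

\begin{itemize}
\item $|\cdot|$ is the Euclidean or Frobenius norm, and $\mathbf e_k$ is a coordinate vector.
\item $\|\cdot\|_2$ is the norm of $L^2(\Omega)$, $\|\varphi\|_{[r,s]}^2:=\E\int_r^s|\varphi|^2$, and $\|\Psi\|_\infty:=\sup_t|\Psi(t)|$.
\item $\Gamma\subset\R^n$ is nonempty, closed and convex, with point of least norm $u_\circ$. We put $\wt x:=|x|+|u_\circ|$, so $\wt x=|x|$ for a cone.
\item If $\nabla v$ is Lipschitz, the generalized Hessian $\partial^2v(x)$ is the convex hull of all limits of $\nabla^2v(x_i)$, where $x_i\to x$ through points of differentiability of $\nabla v$ \citep{Cla}.
\item $K$ is a constant that may change from line to line. Unless stated otherwise, it depends only on $T$, the dimensions and the bounds in Assumptions~\ref{as:1}--\ref{as:2}.
\end{itemize}

\subsection{Original stochastic LQ problem with constrained controls}

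For $x\in\R^d$ and $u\in\R^n$, let
\begin{gather*}
b(s,x,u)=A(s)x+B(s)u,\qquad \sigma_j(s,x,u)=C_j(s)x+D_j(s)u,\\
\ell(s,x,u)=u^\top R(s)u+2u^\top S(s)x+x^\top Q(s)x .
\end{gather*}
The original problem is to minimize $\E[\int_t^T\ell(s,X_s,u_s)ds+X_T^\top GX_T]$ over square-integrable progressively measurable $\Gamma$-valued controls, where
\[
dX_s=b(s,X_s,u_s)ds+\sum_{j=1}^m\sigma_j(s,X_s,u_s)dW_j(s),\qquad X_t=x,
\]
and the $W_j$ are independent Brownian motions. Exploration will be specified by positive semidefinite $n\times n$ matrices $\Psi(s)$.

\begin{assumption}\label{as:1}
$A,B,C_j,D_j,Q,S,R$ and $\Psi$ are bounded Borel functions on $[0,T]$.
\end{assumption}

\begin{assumption}\label{as:2}
$G\succeq0$, and for some $\rho>0$ and all $s$,
\[
\begin{pmatrix}R(s)&S(s)\\S(s)^\top&Q(s)\end{pmatrix}\succeq0,\qquad R(s)\succeq\rho I .
\]
\end{assumption}

\subsection{Randomized feedback policies}

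A policy is a Borel kernel $\pi_s(du\mid x)$ on $\R^n$ with mean $a^\pi(s,x)\in\Gamma$ and covariance $|x|^2\Psi(s)$. Its state $X^\pi$ is the diffusion with drift $\int b\,d\pi$ and local covariance $\sum_{j\le m}\int\sigma_j\sigma_j^\top d\pi$. The policy is admissible at $(t,x)$ if this diffusion exists, is unique in law, and makes $a^\pi(\cdot,X^\pi)$ square integrable. We set
\[
J^\Psi(t,x;\pi)=\E\Big[\int_t^T\!\!\int\ell(s,X_s^\pi,u)\,\pi_s(du\mid X_s^\pi)\,ds+(X_T^\pi)^\top GX_T^\pi\Big]
\]
and let $V^\Psi(t,x)$ be the infimum over admissible policies. For $d=1$ and $\Gamma=\R_+^n$, the generator and the cost are those of \citet{WPLW}.

\section{Main Results}\label{sec:main}

\subsection{From randomized policies to mean controls}

The exploratory variance can be carried by additional Brownian motions. Let $\bar m=m+mnd$. Index the channels $m<j\le\bar m$ by triples $(i,k,l)$ with $i\le m$, $k\le n$, $l\le d$, and put $C_j=D_i\Psi^{1/2}\mathbf e_k\mathbf e_l^\top$ and $D_j=0$. From now on, unrestricted sums over $j$ run up to $\bar m$. Let $\ell^\Psi$ be $\ell$ with $Q$ replaced by $Q^\Psi=Q+\tr(R\Psi)I$, and consider
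\begin{gather}
dX_s=b(s,X_s,u_s)ds+\sum_j\sigma_j(s,X_s,u_s)dW_j(s),\qquad X_t=x,\label{eq:state}\\
J(t,x;u)=\E\Big[\int_t^T\ell^\Psi(s,X_s,u_s)ds+X_T^\top GX_T\Big].\label{eq:cost}
\end{gather}

\begin{proposition}[Reduction to the mean]\label{prop:red}
The possible laws of $X^\pi$ are the laws of the weak solutions of \eqref{eq:state} with $u_s=a^\pi(s,X_s)$. For such a solution, $J^\Psi(t,x;\pi)=J(t,x;u)$.
\end{proposition}

\begin{proof}
Write $a=a^\pi(s,x)$. The prescribed moments give $\int b\,d\pi=b(s,x,a)$ and $\int\ell\,d\pi=\ell^\Psi(s,x,a)$. They also give
\[
\sum_{j\le m}\int\sigma_j\sigma_j^\top d\pi
=\sum_{j\le m}\big[\sigma_j\sigma_j^\top(s,x,a)+|x|^2D_j\Psi D_j^\top\big]
=\sum_j\sigma_j\sigma_j^\top(s,x,a).
\]
The two martingale problems are therefore identical.
\end{proof}

The Hamiltonian and the Hamilton--Jacobi--Bellman (HJB) equation are
\begin{gather}
H(t,x,u,p,N)=\ell^\Psi(t,x,u)+p^\top b(t,x,u)+\tfrac12\sum_j(\sigma_j^\top N\sigma_j)(t,x,u),\nonumber\\
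\partial_tw+\inf_{u\in\Gamma}H(t,x,u,\nabla w,\nabla^2w)=0\ \text{ on }[0,T)\times\R^d,\quad w(T,x)=x^\top Gx.\label{eq:hjb}
\end{gather}

\subsection{Main theorem: the value function and a continuous optimal mean}

Collect the coefficients in $\mathbf c=(A,B,(C_j,D_j)_{j\le m},Q,S,R,\Psi^{1/2})$ and define
\[
\omega_t(h)=\sqrt h+\Big(\frac1h\int_t^{t+h}|\mathbf c(s)-\mathbf c(t)|^2ds\Big)^{1/2}.
\]
A time $t<T$ is \emph{regular} if $\omega_t(h)\to0$ as $h\downarrow0$. Almost every time is regular. If $\mathbf c$ is continuous, every $t<T$ is regular.

\begin{theorem}[Value function and regularity of the optimal mean]\label{thm:main}
Under Assumptions~\ref{as:1}--\ref{as:2}, $V^\Psi$ is the value of \eqref{eq:state}--\eqref{eq:cost} over square-integrable $\Gamma$-valued controls. It is convex in $x$, with $K$-Lipschitz gradient. There is a Borel map $a^\Psi:[0,T)\times\R^d\to\Gamma$ with $|a^\Psi(t,x)|\le K\wt x$ and the following properties.
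\begin{enumerate}
\item[(i)] For every regular $t$, every $x$ and every $N\in\partial^2V^\Psi(t,x)$, the point $a^\Psi(t,x)$ is the unique minimizer of $H(t,x,\cdot,\nabla V^\Psi(t,x),N)$ over $\Gamma$. The minimum $\mathfrak h(t,x)$ does not depend on $N$. In each direction $\sigma_j=\sigma_j(t,x,a^\Psi(t,x))$, the gradient $\nabla V^\Psi(t,\cdot)$ has derivative $N\sigma_j$ at $x$. For all $(t,x)$,
\begin{equation}\label{eq:int}
V^\Psi(t,x)=x^\top Gx+\int_t^T\mathfrak h(s,x)ds .
\end{equation}
\item[(ii)] From every $(t,x)$, equation \eqref{eq:state} with $u_s=a^\Psi(s,X_s)$ has a pathwise unique strong solution. Every policy with mean $a^\Psi$ is admissible and optimal. Every admissible $\pi$ satisfies
\[
J^\Psi(t,x;\pi)\ge V^\Psi(t,x)+\rho\,\E\int_t^T|a^\pi-a^\Psi|^2(s,X_s^\pi)ds .
\]
\item[(iii)] For regular $t$, the map $a^\Psi(t,\cdot)$ is continuous. If $\mathbf c$ is continuous, then $a^\Psi$ is jointly continuous, and $V^\Psi$ is the only nonnegative continuous viscosity solution of \eqref{eq:hjb} with at most quadratic growth.
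\item[(iv)] Let $\mathbf c$ be $\gamma$-H\"older with $0<\gamma<1/2$, and set $\beta=2\gamma/(1+2\gamma)$. Then, with $\kappa=\wt x+\wt{x'}$,
\[
|a^\Psi(t,x)-a^\Psi(t',x')|\le K\kappa^{1-\beta}\big(|x-x'|+\kappa|t-t'|^{1/2}\big)^\beta .
\]
Here $K$ also depends on $\gamma$ and on a bound for the H\"older constant of $\mathbf c$. In particular, for Lipschitz $\mathbf c$ the estimate holds for every $\beta\in(0,1/2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See \ref{app:A}.
\end{proof}

The mechanism is as follows. Along an optimal trajectory, the Hessian is a bounded matrix submartingale up to lower-order terms. It is therefore almost constant on all but a bounded number of geometric time scales. On each such scale the oscillation of the optimal control decays almost as it would for the heat equation.

\subsection{The scalar case}

Let $d=1$ and let $\Gamma$ be a cone. For $p\ge0$, put $\widehat R(t,p)=R+p\sum_{j\le m}D_j^\top D_j$ and $\widehat S(t,p)=S+p(B^\top+\sum_{j\le m}D_j^\top C_j)$. Let $F_\pm(t,p)$ and $\phi_\pm(t,p)$ be the minimum and the minimizer of $u^\top\widehat Ru\pm2\widehat S^\top u$ over $\Gamma$.

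\begin{corollary}[Regional Riccati equations]\label{cor:scalar}
Under Assumptions~\ref{as:1}--\ref{as:2}, the equations
\[
\dot P_\pm+\Big(2A+\sum_{j\le m}C_j^2\Big)P_\pm+Q+\tr[\widehat R(t,P_\pm)\Psi]+F_\pm(t,P_\pm)=0,\quad P_\pm(T)=G,
\]
have unique nonnegative Lipschitz solutions. For $\pm x\ge0$ we have $V^\Psi(t,x)=P_\pm(t)x^2$. At regular times, $a^\Psi(t,x)=|x|\phi_\pm(t,P_\pm(t))$ and $|a^\Psi-a^0|(t,x)\le K\|\Psi\|_\infty|x|$.
\end{corollary}

\begin{proof}
Scaling in \eqref{eq:state}--\eqref{eq:cost} gives $V^\Psi(t,x)=V^\Psi(t,\pm1)x^2$ for $\pm x\ge0$. Theorem~\ref{thm:main}(i) then gives the equations and the mean. Since $\widehat R\succeq\rho I$, both $F_\pm$ and $\phi_\pm$ are locally Lipschitz in $p$, uniformly in $t$. Gronwall's lemma yields uniqueness and the last estimate.
\end{proof}

The formulas of \citet[Theorem~1]{WPLW} thus hold without its solvability and verification hypotheses.\footnote{That theorem takes $R(t)\succ0$ pointwise and $\sum_jD_j^\top D_j\succeq\delta I$. Assumption~\ref{as:2} follows if $R$ is continuous. If $G\succ0$, applying It\^o's formula to $\varepsilon e^{L(s-T)}|X_s|^2$, with $\varepsilon$ small and $L$ large, gives an equivalent cost satisfying Assumption~\ref{as:2}. In general some uniformity is needed. For $dX=u\,dW$, $\Gamma=\R_+$, $G=\Psi=0$ and $\ell=(x-(T-t)u)^2$ on $t<T$, one has $P_+\equiv0$, but the feedback $x/(T-t)$ is not square integrable.}

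\subsection{Exploration bias without control--cost compatibility}

Theorem~\ref{thm:main} with $\Psi=0$ shows that $u^*:=a^0$ is the optimal feedback of the original problem.

\begin{theorem}[Uniform exploration bias]\label{thm:bias}
Under the hypotheses of Theorem~\ref{thm:main}(iv), and with $K$ as there,
\[
|a^\Psi(t,x)-u^*(t,x)|\le K\|\Psi\|_\infty^{\gamma/(1+2\gamma)}\wt x,\qquad (t,x)\in[0,T)\times\R^d .
\]
For Lipschitz $\mathbf c$, this holds with every exponent in $(0,1/4)$.
\end{theorem}

\begin{proof}
See \ref{app:limit}.
\end{proof}

\subsection{Sharpness of the exponents}

\begin{theorem}[Matching lower bounds]\label{thm:sharp}
There are problems with $\Gamma=\R^n_+$ satisfying Assumptions~\ref{as:1}--\ref{as:2} of each of the following kinds:
\begin{enumerate}
\item[(a)] $d=2$ and $\gamma$-H\"older coefficients, for any given $\gamma\in(0,1/2)$, in which case we set $\beta=2\gamma/(1+2\gamma)$;
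\item[(b)] $d=6$ and constant coefficients, in which case we set $\beta=1/2$;
\end{enumerate}
such that the following holds for some $c>0$. There are times $t$ and arbitrarily close distinct points $x,x'$ in the ball of radius $2$ with
\[
|u^*(t,x)-u^*(t,x')|\ge c|x-x'|^\beta .
\]
Moreover, for $\Psi=\tau I$ and all small $\tau>0$,
\[
\sup_{t<T,\ |x|\le2}|a^{\tau I}(t,x)-u^*(t,x)|\ge c\,\tau^{\beta/2}.
\]
\end{theorem}

\begin{proof}
See \ref{app:B}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The mean-constrained exploratory LQ problem has an optimal mean that is continuous in the state, in every dimension, and its closed loop is strongly well posed. The Lipschitz feedback and the linear exploration bias of the scalar conic model do not extend to vector states. For Lipschitz coefficients the critical exponents are $1/2$ and $1/4$. We have not determined whether these two endpoint values are attained. For $\gamma$-H\"older coefficients with $\gamma<1/2$, the upper and lower bounds match up to constants.

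\appendix
\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:bias}}\label{app:A}

We write $\eta_\varepsilon$ for a smooth even probability density supported in the ball of radius $\varepsilon$, and $\E_s$ for conditional expectation given the Brownian past $\mathcal F_s$. We use the standard $L^2$ estimates for linear forward and backward equations with bounded coefficients \citep{YZ}. We also use the following special case of \citet[Proposition~3.10 and Corollary~3.11]{GR}.

\begin{lemma}\label{lem:chain}
Let $X$ be a continuous semimartingale with martingale part $M$, and let $f$ and $\nabla_xf$ be jointly continuous. If $f(s,X_s)$ is a semimartingale, its martingale part is $\int\nabla_xf(s,X_s)^\top dM_s$.
\end{lemma}

\subsection{Penalized problems}\label{app:pen}

Let $\Gamma_k$ be the closed $1/k$-neighborhood of $\Gamma$ and put $g_k=k\,\dist(\cdot,\Gamma_k)^2*\eta_{1/k}$. This function is smooth and convex, has bounded Hessian, and vanishes on $\Gamma$. By Jensen's inequality, $g_k\ge k\dist(\cdot,\Gamma_k)^2$. Let $g$ be either some $g_k$ or the convex indicator of $\Gamma$. We minimize
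\[
J(t,x;u)+2\E\int_t^Tg(u_s)ds
\]
over square-integrable $\R^n$-valued controls, and call the value $v(t,x)$. \emph{No constant $K$ below depends on $k$.}

For a control $u$, define
\begin{gather*}
dY=-\Big(A^\top Y+\sum_jC_j^\top Z_j+Q^\Psi X+S^\top u\Big)ds+\sum_jZ_jdW_j,\qquad Y_T=GX_T,\\
\Lambda_t(x,u)=Ru+SX+B^\top Y+\sum_jD_j^\top Z_j .
\end{gather*}
The operator $\Lambda_t$ is linear and bounded, and It\^o's formula gives
\begin{equation}\label{eq:expand}
J(t,x+x';u+u')=J(t,x;u)+2\E Y_t^\top x'+2\E\!\int_t^T\!\Lambda_t(x,u)^\top u'ds+J(t,x';u').
\end{equation}
Assumption~\ref{as:2} implies $\ell^\Psi\ge\rho|u+R^{-1}Sx|^2$. If $X_t=0$, Gronwall's lemma bounds $X$, and hence $u$, by $u+R^{-1}SX$ in $L^2$. Thus
\begin{equation}\label{eq:coer}
\E\int_t^T\Lambda_t(0,u)^\top u\,ds=J(t,0;u)\ge K^{-1}\|u\|^2_{[t,T]} .
\end{equation}
So there is a unique minimizer, characterized by $-\Lambda_t(x,u)\in\partial g(u)$. Let $u,u'$ be the minimizers for two data sets with the same $g$. Monotonicity of $\partial g$ and \eqref{eq:coer} give
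\begin{equation}\label{eq:mono}
\|u-u'\|_{[t,T]}\le K\|\Lambda_t(x,u')-\Lambda_t'(x',u')\|_{[t,T]} .
\end{equation}
Since $0\in\partial g(u_\circ)$, the same argument gives $\|u-u_\circ\|_{[t,T]}\le K\wt x$.

Write $U=(u,Z)$ and $\Theta^{t,x}=(X,Y,U)$ for the optimal solution, with norm $\|\Theta\|^2=\E\sup_s(|X_s|^2+|Y_s|^2)+\|U\|^2_{[t,T]}$. Let $\Theta_0^{t,x}$ be the solution for $\Psi=0$, with the same Brownian motions. The preceding bounds give
\begin{equation}\label{eq:stab}
\begin{gathered}
\|\Theta^{t,x}\|\le K\wt x,\qquad\|\Theta^{t,x}-\Theta^{t,x'}\|\le K|x-x'|,\\
\|\Theta^{t,x}-\Theta_0^{t,x}\|\le K\|\Psi\|_\infty^{1/2}\wt x .
\end{gathered}
\end{equation}
By uniqueness, $\Theta^{t,x}$ depends only on the Brownian increments after $t$, and it has the flow property $\Theta^{t,x}=\Theta^{s,X_s}$ on $[s,T]$. Put $y(t,x)=Y_t^{t,x}$, so that $Y_s=y(s,X_s)$. By \eqref{eq:expand}, $2y(t,x)$ is a subgradient of $v(t,\cdot)$ at $x$. Hence $v(t,\cdot)$ is convex and $\nabla v=2y$ is $K$-Lipschitz.

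From now until \ref{app:limit}, let $g=g_k$. We claim that $\Theta^{t,x}$ is differentiable in $x$, and that it and its derivative are continuous in $(t,x)$. Place all the problems on $[0,T]$ by setting every coefficient except $R$ to zero on $[0,t)$. Then $\Lambda_t$ is uniformly coercive, and it is strongly continuous in $t$ by dominated convergence. Continuity of $\Theta^{t,x}$ follows from \eqref{eq:mono}. For $e\in\R^d$, the coercive linear equation
\begin{equation}\label{eq:lin}
\Lambda_t(e,\dot u)+\nabla^2g(u)\dot u=0
\end{equation}
has a unique solution. The difference quotients of $u$ solve \eqref{eq:lin} with $\nabla^2g(u)$ replaced by its average over a segment. These averages are positive semidefinite and bounded, and they converge in measure to $\nabla^2g(u)$. Coercivity and dominated convergence show that the quotients converge to $\dot u$. The same argument shows that $\dot u$ is continuous in $(t,x)$, which proves the claim.

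Consequently $P=\nabla y=\frac12\nabla^2v$ is continuous and $0\preceq P\preceq KI$. Write $P_s=P(s,X_s)$ and $\sigma_{j,s}=\sigma_j(s,X_s,u_s)$. Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:Z}
Z_{j,s}=P_s\sigma_{j,s}.
\end{equation}

For fixed $(t,x)$, a vector $U=(u,Z)$ and a matrix $0\preceq p\preceq KI$, set
\begin{align*}
F(U)&=R(t)u+\nabla g(u)+\sum_jD_j(t)^\top Z_j+S(t)x+B(t)^\top y(t,x),\\
L_pU&=(Z_j-pD_j(t)u)_j .
\end{align*}
Eliminating $Z$ leaves the continuous $\rho$-strongly monotone map $u\mapsto(R+\sum_jD_j^\top pD_j)u+\nabla g(u)$. Therefore $(F,L_p)$ is a bijection, its inverse depends continuously on the data, and
\begin{equation}\label{eq:res}
|U-U'|\le K\big(|F(U)-F(U')|+|L_p(U-U')|\big).
\end{equation}
Let $\mathsf U(t,x)$ be the solution of $F(U)=0$ and $Z_j=P(t,x)\sigma_j(t,x,u)$. Comparison with $(u_\circ,0)$ gives $|\mathsf U(t,x)|\le K\wt x$. By \eqref{eq:Z} we may take $U_s=\mathsf U(s,X_s)$ for all $s$. In particular,
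\begin{equation}\label{eq:incr}
(\E|X_s-x|^4)^{1/4}+\|Y_s-Y_t\|_2\le K\sqrt{s-t}\,\wt x .
\end{equation}

\subsection{The Hessian along an optimal trajectory}

\begin{lemma}\label{lem:hess}
For the solution started at $(r,x)$, any $s\in[r,T]$ and any $e,z\in\R^d$,
\begin{align}
\|\partial_eU^{r,x}\|_{[r,s]}&\le K\|P_se-z\|_2+K\sqrt{s-r}\,|e|,\label{eq:cacc}\\
|P_re-\E P_se|&\le K\|P_s-P_r\|_2\|P_se-z\|_2+K\sqrt{s-r}\,|e|,\label{eq:mv}\\
\E|P_s-P_r|^2&\le\E|P_s|^2-|P_r|^2+K\sqrt{s-r}.\label{eq:sub}
\end{align}
\end{lemma}

\begin{proof}
A dot denotes the derivative $\partial_e$ in the initial state. We have $\|\dot\Theta\|\le K|e|$ and $\dot Y=P\dot X$. Put
\[
\mathcal I=\sum_j\int_r^sD_j\dot u\,dW_j,\qquad\mathcal J=\sum_j\int_r^s\dot Z_jdW_j,
\]
and let $O$ denote any term with $\|O\|_2\le K\sqrt{s-r}\,|e|$. Then $\dot X_s=e+\mathcal I+O$ and $\dot Y_s=P_re+\mathcal J+O$, so
\begin{equation}\label{eq:IJ}
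\mathcal J=P_s\mathcal I+(P_s-P_r)e+O .
\end{equation}
Multiply \eqref{eq:lin} by $\dot u$, integrate over $[r,s]\times\Omega$, and drop the nonnegative term containing $\nabla^2g$. This gives
\[
\rho\|\dot u\|_{[r,s]}^2+\E[\mathcal I^\top\mathcal J]\le K\sqrt{s-r}\,|e|\,\|\dot u\|_{[r,s]} .
\]
Insert \eqref{eq:IJ}, and use $P_s\succeq0$, $\E\mathcal I=0$ and $\|\mathcal I\|_2\le K\|\dot u\|_{[r,s]}$:
\begin{equation}\label{eq:energy}
\rho\|\dot u\|_{[r,s]}^2+\E[\mathcal I^\top(P_se-z)]\le K\sqrt{s-r}\,|e|\,\|\dot u\|_{[r,s]} .
\end{equation}
Hence $\|\dot u\|_{[r,s]}$ and $\|\mathcal I\|_2$ are bounded by the right side of \eqref{eq:cacc}. Since $\mathcal J$ is centered, $\|\dot Z\|_{[r,s]}=\|\mathcal J\|_2\le\|\mathcal J+P_re-z\|_2$, and \eqref{eq:IJ} completes the proof of \eqref{eq:cacc}.

Taking expectations in \eqref{eq:IJ} gives
\[
P_re-\E P_se=\E[P_s\mathcal I]+O=\E[(P_s-P_r)\mathcal I]+O,
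\]
which proves \eqref{eq:mv}. Multiply this identity by $e$ and use \eqref{eq:energy} with $z=0$. We obtain $P_r-\E P_s\preceq K\sqrt{s-r}\,I$. Now \eqref{eq:sub} follows from $P_r\succeq0$ and
\[
\E|P_s-P_r|^2=\E|P_s|^2-|P_r|^2+2\tr[P_r(P_r-\E P_s)].\qedhere
\]
\end{proof}

Taking $s=T$ and $z=Ge$ in \eqref{eq:mv}, and $s=T$ in \eqref{eq:incr}, we get
\begin{equation}\label{eq:term}
|P(t,x)-G|\le K\sqrt{T-t},\qquad|y(t,x)-Gx|\le K\sqrt{T-t}\,\wt x .
\end{equation}

The next lemma is a Poincar\'e inequality for the dependence of $U$ on the early noise. Let $\mathcal G_r$ be generated by the Brownian increments after $r$, and write $U^{(r)}=\E[U\mid\mathcal G_r]$.

\begin{lemma}\label{lem:poin}
For the solution started at $(t,x)$, any $t\le r<s_1\le T$ and any vectors $z_j\in\R^d$,
\[
\|U-U^{(r)}\|^2_{[r,s_1]}\le K\sum_j\int_t^r\Big(\|P_{s_1}\sigma_{j,s}-z_j\|_2^2+(s_1-t)\wt x^2\Big)ds .
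\]
\end{lemma}

\begin{proof}
Let $(\chi_i)$ be an orthonormal basis of the square-integrable $\mathcal G_r$-measurable processes on $[r,s_1]$ with values in the space of $U$. For $s\le r$, set $f_i(s,x')=\E\int_r^{s_1}\chi_i^\top U^{s,x'}$. By \ref{app:pen}, $f_i$ and $\nabla f_i$ are continuous. By the flow property, $f_i(s,X_s)$ is a square-integrable martingale on $[t,r]$. Since $X_r$ is independent of $\mathcal G_r$, Parseval's identity and Lemma~\ref{lem:chain} give
\[
\|U-U^{(r)}\|^2_{[r,s_1]}=\sum_i\operatorname{Var}f_i(r,X_r)=\sum_j\E\int_t^r\sum_i|\nabla f_i(s,X_s)^\top\sigma_{j,s}|^2ds .
\]
By Bessel's inequality, the inner sum is at most $\|\partial_eU^{s,x'}\|^2_{[s,s_1]}$ evaluated at $x'=X_s$ and $e=\sigma_{j,s}$. Apply \eqref{eq:cacc} and the flow property.
\end{proof}

\subsection{Decay of the oscillation}

Fix $(t,x)$. For $0<h\le T-t$, define
\[
[\varphi]_h=h^{-1/2}\|\varphi\|_{[t,t+h]},\qquad\Phi(h)=\min_{F(c)=0}[U-c]_h,\qquad\varpi(h)=\omega_t(h)\wt x .
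\]
The minimum is over deterministic vectors $c$. One competitor is $U_t=\mathsf U(t,x)$.

\begin{lemma}\label{lem:decay}
Let $0<\theta\le1/4$ and $\varsigma=\sup\{\|P_s-P_r\|_2:t+\theta^2h\le r\le s\le t+h\}$. Then, with $K$ independent of $\theta$,
\begin{align}
[U-U_t]_h&\le K\big(\Phi(h)+\varpi(h)\big),\label{eq:point}\\
\Phi(\theta h)&\le K(\sqrt\theta+\varsigma)\Phi(h)+K\theta^{-1/2}\varpi(h).\label{eq:decay}
\end{align}
Moreover, $\Phi(T-t)\le K\varpi(T-t)$.
\end{lemma}

\begin{proof}
\emph{1. Freezing the coefficients.} Let $c=(\bar u,\bar Z)$ satisfy $F(c)=0$, and put
\begin{align*}
M_s&=\big(P_s\sigma_j(t,x,\bar u)-\bar Z_j\big)_j,\\
\err_s&=|X_s-x|+|Y_s-Y_t|+\big(\sqrt h+|\mathbf c(s)-\mathbf c(t)|\big)\wt x .
\end{align*}
Write $\varpi=\varpi(h)$. By \eqref{eq:incr}, $[\err]_h\le K\varpi$. The optimality condition, \eqref{eq:Z} and $|U_s|\le K\wt{X_s}$ give
\begin{equation}\label{eq:freeze}
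|F(U_s)|+|M_s-L_{P_s}(U_s-c)|\le K\err_s .
\end{equation}
With \eqref{eq:res}, this yields
\begin{equation}\label{eq:equiv}
|M_s|\le K(|U_s-c|+\err_s),\qquad|U_s-c|\le K(|M_s|+\err_s).
\end{equation}
If $h=T-t$ and $c=U_t$, then $M_t=0$, and $|M_s|\le K\sqrt h\wt x$ by \eqref{eq:term}. This proves the last assertion of the lemma.

\emph{2. Bounds at early times.} Now let $c$ attain $\Phi(h)$, so that $|c|\le K\wt x$. Put $\mathcal E=\Phi(h)+\varpi$. By \eqref{eq:mv} and the flow property, for $t\le s\le s'\le t+h$,
\begin{equation}\label{eq:cmv}
|M_s-\E_sM_{s'}|\le K(\E_s|P_{s'}-P_s|^2)^{1/2}(\E_s|M_{s'}|^2)^{1/2}+K\sqrt h\wt x .
\end{equation}
By \eqref{eq:equiv} there is $s_1\in[t+h/2,t+h]$ with $\|M_{s_1}\|_2\le K\mathcal E$. Since $P$ is bounded, \eqref{eq:cmv} and \eqref{eq:equiv} give
\begin{equation}\label{eq:early}
\|U_s-c\|_2\le K(\mathcal E+\|\err_s\|_2),\qquad t\le s\le t+h/2 .
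\end{equation}
The case $s=t$ proves \eqref{eq:point}. Next, $|P_{s_1}\sigma_{j,s}-\bar Z_j|\le|M_{s_1}|+K(|U_s-c|+\err_s)$. So Lemma~\ref{lem:poin} and \eqref{eq:early} give
\begin{equation}\label{eq:forget}
\|U-U^{(r)}\|_{[r,t+h/2]}\le K\big(\sqrt{r-t}\,\mathcal E+\sqrt h\,\varpi\big),\qquad t\le r\le t+h/4 .
\end{equation}

\emph{3. Approximation by a random constant.} Let $r_1=t+\theta^2h$, $r_2=t+\theta h$ and $p=P_{r_1}$. By \eqref{eq:forget} and Chebyshev's inequality, there is $s_2\in[t+h/4,t+h/2]$ such that $\zeta=|U_{s_2}-U_{s_2}^{(r_2)}|+\err_{s_2}$ satisfies
\[
\|\zeta\|_2\le K(\sqrt\theta\,\mathcal E+\varpi),\qquad\text{and}\qquad\|U_{s_2}-c\|_2\le K\mathcal E .
\]
Let $s\in[r_1,r_2]$. The variable $U_{s_2}^{(r_2)}$ is independent of $\mathcal F_s$. Hence $|\E_sU_{s_2}-\E U_{s_2}|\le\E_s\zeta$, and
\[
\nu_s:=\big(\E_s(|U_{s_2}-c|+\err_{s_2})^2\big)^{1/2}\le K\mathcal E+(\E_s\zeta^2)^{1/2}.
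\]
By \eqref{eq:equiv} and \eqref{eq:cmv}, $|U_s-c|\le K(\nu_s+\err_s)$. Put
\[
\varsigma_s=|P_s-p|+(\E_s|P_{s_2}-P_s|^2)^{1/2},
\]
so that $\varsigma_s\le K$ and $\|\varsigma_s\|_2\le2\varsigma$. By \eqref{eq:freeze} and \eqref{eq:cmv}, consecutive terms of the list
\[
L_p(U_s-c),\quad M_s,\quad\E_sM_{s_2},\quad L_p(\E_sU_{s_2}-c),\quad L_p(\E U_{s_2}-c)
\]
differ by at most $K(\varsigma_s\nu_s+\err_s+\E_s\zeta)$. Therefore
\[
|L_p(U_s-\E U_{s_2})|\le K\big(\varsigma_s\mathcal E+(\E_s\zeta^2)^{1/2}+\err_s\big).
\]
Let $U^*$ be the $\mathcal F_{r_1}$-measurable solution of $F(U^*)=0$ and $L_pU^*=L_p\E U_{s_2}$. Put $\mathcal B=(\sqrt\theta+\varsigma)\mathcal E+\theta^{-1/2}\varpi$. By \eqref{eq:res} and \eqref{eq:freeze},
\begin{equation}\label{eq:Ustar}
|U^*-c|\le K\mathcal E,\qquad\|U-U^*\|_{[r_1,r_2]}\le K\sqrt{\theta h}\,\mathcal B .
\end{equation}

\emph{4. Removing the randomness.} The variable $U^*$ is independent of $\mathcal G_{r_1}$. Conditioning \eqref{eq:Ustar} on $\mathcal G_{r_1}$ gives $\|U^{(r_1)}-\E U^*\|_{[r_1,r_2]}\le K\sqrt{\theta h}\,\mathcal B$. By \eqref{eq:forget} with $r=r_1$, the same bound holds for $U-\E U^*$. On $[t,r_1]$, \eqref{eq:early} and \eqref{eq:Ustar} bound the norms of both $U-U^*$ and $U-\E U^*$ by $K\sqrt h(\theta\mathcal E+\varpi)\le K\sqrt{\theta h}\,\mathcal B$. Thus
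\[
[U-U^*]_{\theta h}+[U-\E U^*]_{\theta h}\le K\mathcal B,
\]
and so $\|U^*-\E U^*\|_2\le K\mathcal B$. Some realization $c'$ of $U^*$ therefore satisfies $F(c')=0$ and $|c'-\E U^*|\le K\mathcal B$. It follows that $\Phi(\theta h)\le K\mathcal B$, which gives \eqref{eq:decay}.
\end{proof}

\begin{proposition}\label{prop:key}
Fix $\gamma\in(0,1/2)$ and let $\bar\omega_t(h)=\sup_{h\le h'\le T-t}(h/h')^\gamma\omega_t(h')$. With $K$ depending also on $\gamma$,
\[
[U^{t,x}-\mathsf U(t,x)]_h\le K\bar\omega_t(h)\wt x,\qquad0<h\le T-t .
\]
\end{proposition}

\begin{proof}
Fix $\gamma'\in(\gamma,1/2)$. Choose $\theta\le1/4$ with $2K\sqrt\theta\le\theta^{\gamma'}$, where $K$ is the constant in \eqref{eq:decay}. Let $h_i=\theta^i(T-t)$, let $\varsigma_i$ be the corresponding value of $\varsigma$, and put $\mu(s)=\E|P_s|^2$. By \eqref{eq:sub},
\[
0\le\|P_s-P_r\|_2^2\le\mu(s)-\mu(r)+K\sqrt{s-r}.
\]
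Adding this over the three intervals into which $r\le s$ divide $[t+h_{i+2},t+h_i]$ gives
\[
\varsigma_i^2\le\mu(t+h_i)-\mu(t+h_{i+2})+3K\sqrt{h_i}.
\]
Since $\mu$ is bounded, $\sum_i\varsigma_i^2\le K$. Hence at most $K/\theta$ indices have $\varsigma_i>\sqrt\theta$. For these the factor $K(\sqrt\theta+\varsigma_i)$ in \eqref{eq:decay} is bounded, and for all others it is at most $\theta^{\gamma'}$. Iterating from $\Phi(h_0)\le K\varpi(h_0)$, we obtain
\[
\Phi(h_l)+\varpi(h_l)\le K\sum_{i\le l}\theta^{\gamma'(l-i)}\varpi(h_i).
\]
If $h_{l+1}<h\le h_l$, then $\omega_t(h_i)\le\theta^{-\gamma(l+1-i)}\bar\omega_t(h)$ for $i\le l$. The sum is therefore at most $K\bar\omega_t(h)\wt x$. Conclude by \eqref{eq:point} and $[\cdot]_h\le\theta^{-1/2}[\cdot]_{h_l}$.
\end{proof}

Since $\omega_t$ is bounded, $\bar\omega_t(h)\to0$ at every regular $t$. The convergence is uniform in $t$ if $\mathbf c$ is continuous. If $\mathbf c$ is $\gamma$-H\"older, then $\bar\omega_t(h)\le Kh^\gamma$.

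\subsection{Two-point estimates and removal of the penalty}\label{app:limit}

\emph{1. Two-point estimates.} We compare $\mathsf U=\mathsf U(t,x)$ with a second vector $\mathsf U'$ in two cases. In both, $\kappa=\wt x+\wt{x'}$, and we may assume $\kappa>0$.
\begin{itemize}
\item $\mathsf U'=\mathsf U(t',x')$ with $t\le t'<T$. Set $\delta=|x-x'|/\kappa+\sqrt{t'-t}$.
\item $(t',x')=(t,x)$ and $\mathsf U'$ belongs to the problem with $\Psi=0$. Set $\delta=\|\Psi\|_\infty^{1/2}$.
\end{itemize}
By \eqref{eq:stab}, \eqref{eq:incr} and the flow property, the corresponding processes satisfy $\|U-U'\|_{[t',T]}\le K\kappa\delta$. Let $h>0$ with $h\ge t'-t$. If $h\le T-t'$, we average over $[t',t'+h]$ and apply Proposition~\ref{prop:key}:
\begin{equation}\label{eq:two}
|\mathsf U-\mathsf U'|\le K\kappa\big(\bar\omega_t(t'-t+h)+\bar\omega_{t'}(h)+\delta/\sqrt h\big).
\end{equation}
If $h>T-t'$, then $T-t\le2h$, and \eqref{eq:term} and \eqref{eq:res} give
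\begin{equation}\label{eq:two'}
|\mathsf U-\mathsf U'|\le K\kappa\big(\sqrt h+\delta+|\mathbf c(t)-\mathbf c(t')|\big).
\end{equation}
Taking $h=\delta\le1$ shows that $\mathsf U(t,\cdot)$ is continuous at regular times, with a modulus independent of $k$. If $\mathbf c$ is continuous, it gives such a modulus in $(t,x)$ on bounded subsets of $[0,T)\times\R^d$. If $\mathbf c$ is $\gamma$-H\"older, take $h=\delta^{2/(1+2\gamma)}$ to get
\begin{equation}\label{eq:holder}
|\mathsf U-\mathsf U'|\le K\kappa\,\delta^{2\gamma/(1+2\gamma)}.
\end{equation}
For $\delta>1$ this follows from the growth bound.

\emph{2. The limit $k\to\infty$.} We now mark the penalized objects by $k$, and keep $u,U,v,y$ for the constrained problem. We have
\[
J(t,x;u^k)+2\E\int_t^Tg_k(u^k_s)ds\le J(t,x;u).
\]
Hence $\dist(u^k,\Gamma)\to0$ in $L^2$, and the projections of $u^k$ on $\Gamma$ form a minimizing sequence. By \eqref{eq:expand} and \eqref{eq:coer}, $u^k\to u$ in $L^2$. So $U^k\to U$ in $L^2$, and $v^k\to v$ and $y^k\to y$ pointwise.

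Let $t$ be regular. Proposition~\ref{prop:key} gives
\[
\limsup_{k,l\to\infty}|\mathsf U^k(t,x)-\mathsf U^l(t,x)|\le K\bar\omega_t(h)\wt x\quad\text{for every }h .
\]
Thus $\mathsf U^k=(a^k,\mathsf Z^k)$ converges at $(t,x)$ to a limit $(a,\mathsf Z)$. Set $a^\Psi=a$ at regular times and $a^\Psi=u_\circ$ otherwise. The limit is Borel and inherits the growth bound and the estimates of Step~1. This proves the continuity statements in Theorem~\ref{thm:main}(iii). The two cases of \eqref{eq:holder} are the estimates of Theorem~\ref{thm:main}(iv) and Theorem~\ref{thm:bias}.

Let $\lambda=Ra+Sx+B^\top y+\sum_jD_j^\top\mathsf Z_j$, which is the limit of $\lambda^k=-\nabla g_k(a^k)$. By convexity,
\[
0\le g_k(a^k)\le(\lambda^k)^\top(u'-a^k),\qquad u'\in\Gamma .
\]
Taking $u'=u_\circ$ gives $g_k(a^k)\le K\wt x^2$, so $a\in\Gamma$. Taking $u'=a$ gives $g_k(a^k)\to0$. In the limit,
\begin{equation}\label{eq:vi}
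\lambda^\top(u'-a)\ge0,\qquad u'\in\Gamma .
\end{equation}

\subsection{The HJB equation and verification}

\emph{1. The time derivative.} By the flow property, $v^k(t,x)-v^k(t+h,x)$ equals
\[
\E\int_t^{t+h}(\ell^\Psi+2g_k)\,ds+\E\big[v^k(t+h,X^k_{t+h})-v^k(t+h,x)\big].
\]
Expand the last bracket to second order in $x$. By \eqref{eq:incr} the whole expression is $O(h)$, uniformly in $t$, so $v^k(\cdot,x)$ is Lipschitz. Let $t$ be regular and divide by $h$. Proposition~\ref{prop:key}, \eqref{eq:incr} and the continuity of $y^k$ and $P^k$ show that the quotient converges to
\[
\ell^\Psi(t,x,a^k)+2g_k(a^k)+2(y^k)^\top b(t,x,a^k)+\sum_j(\mathsf Z_j^k)^\top\sigma_j(t,x,a^k).
\]
This is bounded by $K\wt x^2$. Integrating in time and letting $k\to\infty$ proves \eqref{eq:int} for $v$, with
\[
\mathfrak h=\ell^\Psi(t,x,a)+2y^\top b(t,x,a)+\sum_j\mathsf Z_j^\top\sigma_j(t,x,a).
\]

\emph{2. Generalized Hessians.} Fix a regular $t$, omit it from the notation, and write $\sigma_j^*(x)=\sigma_j(t,x,a(x))$. We have $\nabla y^k\,\sigma_j(t,\cdot,a^k)=\mathsf Z_j^k$. The matrices $\nabla y^k$ converge weakly-$*$ to $\nabla y$, while $\mathsf U^k$ converges pointwise and locally boundedly. Hence
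\begin{equation}\label{eq:ae}
\nabla^2v\,\sigma_j^*=2\mathsf Z_j\quad\text{almost everywhere in }\R^d .
\end{equation}
Fix any $x$. Since $\sigma_j^*$ and $\mathsf Z_j$ are continuous, $\nabla^2v(x')\sigma_j^*(x)$ has essential limit $2\mathsf Z_j(x)$ as $x'\to x$. Integrate along almost every segment parallel to $\sigma_j^*(x)$, and use the continuity of $\nabla v$. This shows that $\nabla v$ has derivative $2\mathsf Z_j(x)$ at $x$ in the direction $\sigma_j^*(x)$.

So \eqref{eq:ae} holds wherever $\nabla v$ is differentiable. By continuity, $N\sigma_j^*(x)=2\mathsf Z_j(x)$ for every $x$ and every $N\in\partial^2v(x)$. For any symmetric $N$ with this property,
\begin{equation}\label{eq:square}
H(t,x,u,\nabla v,N)=\mathfrak h+2\lambda^\top(u-a)+(u-a)^\top\Big(R+\tfrac12\sum_jD_j^\top ND_j\Big)(u-a).
\end{equation}
Together with \eqref{eq:vi} and $N\succeq0$, this proves (i) for $v$.

\emph{3. Verification.} Mollify in space, $v_\varepsilon=v*\eta_\varepsilon$ with $\varepsilon\le1$, and put
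\[
\mathcal R_\varepsilon(s,x,u)=\partial_sv_\varepsilon+H(s,x,u,\nabla v_\varepsilon,\nabla^2v_\varepsilon),\qquad\partial_sv_\varepsilon=-\mathfrak h*\eta_\varepsilon .
\]
In the rest of this appendix, constants may depend on $u_\circ$. At regular times, continuity in $x$ and \eqref{eq:ae} give $\partial_sv_\varepsilon\to-\mathfrak h$ and $\nabla^2v_\varepsilon\,\sigma_j^*\to2\mathsf Z_j$ at every $x$. The expansion leading to \eqref{eq:square} therefore gives, for $u\in\Gamma$,
\begin{equation}\label{eq:R}
\begin{aligned}
\mathcal R_\varepsilon(s,x,u)&\ge\rho|u-a(s,x)|^2-o_\varepsilon(s,x)(1+|x|^2+|u|^2),\\
|\mathcal R_\varepsilon(s,x,a(s,x))|&\le o_\varepsilon(s,x)(1+|x|^2).
\end{aligned}
\end{equation}
Here $o_\varepsilon$ is uniformly bounded and tends to zero pointwise. If $\mathbf c$ is continuous, it tends to zero uniformly on bounded sets.

Let $u$ be a square-integrable $\Gamma$-valued control, adapted to any filtration for which $W$ is a Brownian motion. It\^o's formula applies to $v_\varepsilon$, which is smooth in $x$ and, with its space derivatives, locally Lipschitz in time. Since $\E\sup_s|X_s|^2<\infty$,
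\[
\E\Big[\int_t^T\ell^\Psi ds+v_\varepsilon(T,X_T)\Big]=v_\varepsilon(t,x)+\E\int_t^T\mathcal R_\varepsilon(s,X_s,u_s)ds .
\]
By \eqref{eq:R} and dominated convergence,
\begin{equation}\label{eq:ver}
J(t,x;u)\ge v(t,x)+\rho\,\E\int_t^T|u_s-a(s,X_s)|^2ds,
\end{equation}
and $J(t,x;u)=v(t,x)$ whenever $u_s=a(s,X_s)$.

Applying \eqref{eq:ver} to the optimal control shows that its state is a strong solution of the closed loop. Conversely, any closed-loop solution is square integrable by linear growth, so its control has cost $v(t,x)$. Two solutions on the same filtered space thus give two minimizers of a strictly convex functional, and they coincide. Pathwise uniqueness implies uniqueness in law. Policies with mean $a$ exist, for example $\mathcal N(a,|x|^2\Psi)$. Proposition~\ref{prop:red} now gives $V^\Psi=v$ and (ii).

\emph{4. Viscosity solutions.} Let $\mathbf c$ be continuous, so that $v_\varepsilon\in C^{1,2}$. A strict local extremum of $v-\varphi$ is a limit of local extrema of $v_\varepsilon-\varphi$. At maxima use the first line of \eqref{eq:R} for each fixed $u$, and at minima use the second line. This shows that $v$ is a viscosity solution.

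Let $w$ be another solution as in (iii). Put $\Upsilon=1+|x|^2$, and let $\mathcal A^u$ be $\partial_t$ plus the generator of \eqref{eq:state} under the action $u$. Fix a small $\alpha>0$.

First take $\varphi=v_\varepsilon+\alpha e^{L(T-t)}\Upsilon^2$. For $L$ large and $\varepsilon$ small, the linear growth of $a$ gives
\[
\mathcal A^a\varphi+\ell^\Psi(t,x,a)\le o_\varepsilon\Upsilon-\alpha\Upsilon^2<0 .
\]
The function $w-\varphi$ attains its maximum, and the viscosity inequality excludes a maximum at $t<T$. At $t=T$ it is negative. Hence $w\le\varphi$, and in the limit $w\le v$.

For the reverse inequality, note that $|u|^2\le K(\ell^\Psi+|x|^2)$. So there are $L,L'$ such that, for all $u$,
\[
\mathcal A^u(-e^{L(T-t)}\Upsilon)+L'\ell^\Psi\ge\Upsilon+\ell^\Psi .
\]
Let $\chi=\chi_0(\delta\log\Upsilon)$, where $\chi_0\in C_c^\infty(\R;[0,1])$ and $\chi_0(0)=1$. Then $|\nabla\chi|\le K\delta\Upsilon^{-1/2}$ and $|\nabla^2\chi|\le K\delta\Upsilon^{-1}$ for $\delta\le1$. Take $\varphi=(1-L'\alpha)\chi v_\varepsilon-\alpha e^{L(T-t)}\Upsilon$. By \eqref{eq:R} and $\ell^\Psi\ge\chi\ell^\Psi$,
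\[
\mathcal A^u\varphi+\ell^\Psi\ge(\alpha-K\delta-K\chi o_\varepsilon)(\Upsilon+\ell^\Psi)\ge\alpha/2,\qquad u\in\Gamma,
\]
if $\delta$ and then $\varepsilon$ are small. Since $w\ge0$, the function $w-\varphi$ attains its minimum. This cannot happen at $t<T$, and $w\ge\varphi$ at $t=T$ for small $\varepsilon$. Letting $\varepsilon$, $\delta$ and $\alpha$ tend to zero in this order gives $w\ge v$. The proofs of Theorems~\ref{thm:main} and~\ref{thm:bias} are complete.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:B}

\subsection{The two examples}

In both examples one control creates a jump in the Hessian. A second control moves the state across this jump, but is active only briefly.

Let $T=2$ and $x=(z,\xi)$, where $z$ is scalar and $\xi$ is uncontrolled. The controls are $u_0,u_1\ge0$ and, in case (b), six further controls $w_i^\pm\ge0$. The dynamics of $z$ and the cost are
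\[
dz=-u_0\,ds+u_1\,dW_1,\qquad\E\Big[\int_t^2(u_0^2+\ell_1)ds+z_T^2\Big].
\]
A parameter $r\in(0,1]$ selects the initial point.
\begin{enumerate}
\item[(a)] The coordinate $\xi$ is scalar and constant, and $\ell_1=(u_1-\psi)^2$ with $\psi=((1-s)^+)^\gamma\xi$. We start at $t=1-r^{1/\gamma}$ and $\xi=1$.
\item[(b)] We have $\xi=(\xi_0,\dots,\xi_4)$, where $\xi_0$ and $\xi_4$ are constant and $d\xi_i=\xi_0\,dW_{i+1}$ for $i=1,2,3$. We set
\[
\ell_1=(u_1-\xi_4)^2+\sum_{i=1}^3\sum_\pm(u_1+w_i^\pm\pm\xi_i)^2,\qquad\psi=\xi_4-\sum_{i=1}^3|\xi_i| .
\]
We start at $t=0$ and $\xi=(1,0,0,0,r)$.
\end{enumerate}
Assumptions~\ref{as:1}--\ref{as:2} hold in both cases, and
\begin{equation}\label{eq:occ}
\E\int_t^2(\psi_s^+)^2ds\le r^{2/\beta}.
\end{equation}
In (a), the integral is at most $(1-t)^{1+2\gamma}=r^{2/\beta}$. In (b), $\psi^+\le r$, and $\psi^+$ vanishes unless the Brownian motion $(\xi_1,\xi_2,\xi_3)$ is in the ball of radius $r$. Its expected total time there is $\int_{|y|<r}(2\pi|y|)^{-1}dy=r^2$.

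Take $\Psi=\tau I$ with $0\le\tau\le1$. This adds $\sqrt\tau\sum_lx_l\,dW'_l$ to $dz$, with new independent Brownian motions $W_l'$. It also adds $\tau\tr(R)|x|^2$ to the running cost. Let $V_\tau(z)$ be the value at the chosen $(t,\xi)$, and let $\bar V_\tau(z)$ be the value when $u_1\equiv0$ is imposed. We claim that
\begin{equation}\label{eq:sand}
\bar V_\tau-r^{2/\beta}\le V_\tau\le\bar V_\tau .
\end{equation}
The upper bound is clear. For the lower bound, let $f(u_1)$ be $\ell_1$ minimized over the $w_i^\pm$. In case (b),
\[
f(u_1)=(u_1-\xi_4)^2+\sum_{i,\pm}\big((u_1\pm\xi_i)^+\big)^2 .
\]
In both cases $f(u_1)-u_1^2$ is convex, with slope $-2\psi$ at zero. So $f(u_1)\ge f(0)-(\psi^+)^2$ for $u_1\ge0$. Now condition $(z,u_0)$ on all Brownian motions except $W_1$. The result is a state--control pair with $u_1=0$, and by Jensen's inequality the remaining cost terms do not increase. With \eqref{eq:occ}, this proves \eqref{eq:sand}.

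At the chosen $(t,\xi)$ we have $f(u_1)=k_0u_1^2-2ru_1+r^2$ for $u_1\ge0$, where $k_0=1$ in (a) and $k_0=7$ in (b). By Theorem~\ref{thm:main}(i), the $u_1$-component of the optimal mean is $r/(k_0+N_{zz}/2)>0$. Thus $\sigma_1$ is a nonzero multiple of the $z$-direction. By the same result, $V_\tau''(z)$ exists for every $z$ and equals $N_{zz}$. Hence
\begin{equation}\label{eq:fb}
a_1^{\tau I}(t,z,\xi)=\frac r{k_0+V_\tau''(z)/2},\qquad0\le V_\tau''\le K .
\end{equation}

Write $\Delta_q\varphi=\varphi(0)-2\varphi(q)+\varphi(2q)$. If $\varphi$ is twice differentiable, then $\Delta_q\varphi=q^2\varphi''(z)$ for some $z$ between $0$ and $2q$. By \eqref{eq:sand},
\begin{equation}\label{eq:dd}
|\Delta_q(V_\tau-\bar V_\tau)|\le2r^{2/\beta}.
\end{equation}

\subsection{The H\"older exponent}

For $\tau=0$ and $u_1=0$ the problem for $z$ is deterministic, and
\[
\bar V_0(z)=(z^-)^2+\frac{(z^+)^2}{3-t}+\text{const},\qquad0\le t\le1 .
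\]
Apply \eqref{eq:dd} with $q=\pm4r^{1/\beta}$. This gives points $z_\pm$ with $|z_\pm|\le8r^{1/\beta}$, $V_0''(z_-)\ge2-\frac18$ and $V_0''(z_+)\le1+\frac18$. By \eqref{eq:fb}, the values of $u^*$ at these points differ by at least $r/K$. Their distance is at most $16r^{1/\beta}$. Taking $r$ small proves the first assertion.

\subsection{The exploration bias}

Let $z^0$ be the state under $u_0=u_1=0$. Its cost, with the $w_i^\pm$ chosen optimally, is $J_\tau(z)=\alpha(t)z^2+\text{const}$. Here $\dot\alpha+\tau\alpha+\tau\tr R=0$ and $\alpha(2)=1$, so $1\le\alpha\le1+K\tau$. By \eqref{eq:expand}, a control $u_0$ changes this cost by $-2\E\int_t^2\alpha z^0u_0\,ds$ plus a term between $\|u_0\|^2_{[t,2]}$ and $K\|u_0\|^2_{[t,2]}$. Minimizing over $u_0\ge0$, we find that $\mathcal D=J_\tau-\bar V_\tau$ satisfies
\[
K^{-1}\|(z^0)^+\|^2_{[t,2]}\le\mathcal D(z)\le K\|(z^0)^+\|^2_{[t,2]} .
\]
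All constants in this subsection are independent of $r$ and $\tau$.

Started from $z=0$, the variable $z^0_s$ is symmetric. Its variance is at least $\tau(s-t)$, because $|\xi|\ge1$. Hence $\mathcal D(0)\ge4c_0\tau$ for some $c_0>0$.

Started from $z=q:=-L\sqrt\tau$ with $|q|\le1$, we have $\E|z_s^0-q|^4\le K\tau^2$ and $((z_s^0)^+)^2\le|z_s^0-q|^4/q^2$. Hence $\mathcal D(q)\le K\tau/L^2$.

Since $\mathcal D(2q)\ge0$, a large fixed $L$ and all small $\tau$ give
\[
\Delta_q(\bar V_\tau-\bar V_0)=2(\alpha(t)-1)q^2-\Delta_q\mathcal D\le KL^2\tau^2-4c_0\tau+\frac{2K\tau}{L^2}\le-3c_0\tau .
\]
Choose $r$ so that $r^{2/\beta}=c_0\tau/2$. By \eqref{eq:dd}, $\Delta_q(V_\tau-V_0)\le-c_0\tau$. So $V_\tau''(z)-V_0''(z)\le-c_0/L^2$ for some $z\in[2q,0]$. At this point, \eqref{eq:fb} shows that $|a^{\tau I}-u^*|$ is at least a fixed positive multiple of $r=(c_0\tau/2)^{\beta/2}$.\qed

\end{document}
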